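\documentclass[a4paper]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[a4paper]{geometry}
\usepackage[round]{natbib}

\swapnumbers
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{\mathbb E}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sgn}{sgn}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathbb G}
\newcommand{\eps}{\varepsilon}
\renewcommand{\phi}{\varphi}
\renewcommand{\Im}{\operatorname{Im}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\renewcommand{\labelenumi}{(\alph{enumi})}

\begin{document}

\title{A Short Proof of the Donsker Theorem for L\'evy Measures}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Nickl and Rei\ss\ (2012) proved a functional central limit theorem for a spectral estimator of the distribution function of a L\'evy measure, based on $n$ increments over time intervals of fixed length. A short, self-contained proof of their theorem is given. An integration by parts reduces the estimation error to a Fourier integral of the relative error of the empirical characteristic function. The low frequencies of this integral obey the central limit theorem in Hilbert space, and each dyadic block of high frequencies is bounded by Rosenthal's inequality and the fundamental theorem of calculus. Entropy bounds, smoothed empirical process theory and Fourier multiplier theorems are not used. The argument also shows that a first moment suffices in place of a moment of order $2+\eps$.

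\medskip
\noindent\textit{MSC 2020 subject classification}: Primary: 60F17; Secondary: 60G51, 62G05.

\noindent\textit{Key words and phrases: uniform central limit theorem, jump measure, empirical characteristic function, dyadic decomposition, Rosenthal's inequality.}
\end{abstract}

\section{Introduction}

By Donsker's theorem, the error of the empirical distribution function, multiplied by $\sqrt n$, has a Gaussian limit in the supremum norm. \citet{NR12} found an analogue for a L\'evy process observed at $n$ equidistant times. There the target is the distribution function $N$ of the jump measure, although no individual jump is observed. If the characteristic function $\phi$ of the increments decays slowly enough, their estimator $\hat N_n$ is such that $\sqrt n(\hat N_n-N)$ has a Gaussian limit, uniformly outside a neighbourhood of the origin. The aim of this article is to give an elementary proof of that result, for the same estimator and bandwidth and under weaker hypotheses.

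\medskip

The theorem was preceded by the work of \citet{BG03} on decompounding and by the convergence rates of \citet{NeR09}, and its covariance is the information bound \citep{T15}. Its difficulty is that the influence functions are typically unbounded and do not form a Donsker class. \citet{NR12} therefore adapt a theorem of \citet{GN08} on smoothed empirical processes. To apply it they use Mihlin's theorem on Besov spaces, a pseudo-locality identity, Dudley's entropy criterion and Vapnik--Chervonenkis bounds. The remaining terms require the Donsker theorems of \citet{NP07} and a uniform deviation bound of \citet{NeR09}. Smoothed empirical process theory also underlies the later results of \citet{ST12} on deconvolution and of \citet{NRST16} on high-frequency data. For compound Poisson processes, where $1/\phi$ is bounded, \citet{C18} proves a Donsker theorem on the whole line for a different estimator, assuming only a logarithmic moment. We know of no earlier proof of the full theorem other than the original one.

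\medskip

Our argument runs as follows. Let $\phi_n$ be the empirical characteristic function. The estimator is linear in $(\log\phi_n)'$. Integrating by parts \emph{before} linearising removes the derivative, and what is left of $\sqrt n(\hat N_n-N)(t)$ is a multiple of the imaginary part of
\[
\sqrt n\int_0^\infty e^{-iut}\kappa(hu)\Big(\frac{\phi_n(u)}{\phi(u)}-1\Big)\frac{du}{u},
\]
where $\kappa(hu)$ is a spectral cutoff. The part of this integral over $[U,2U]$ is a normalised sum of bounded i.i.d.\ variables. For $t$ away from zero and $U\le n$, its $L^p$-norms are $O(U^{-\eps/2})$ for every finite $p$, with one fixed $\eps>0$. Taking the supremum in $t$ costs only a factor $U^{1/p}$. The dyadic blocks are thus summable, and the problem reduces to a bounded frequency interval, where the usual central limit theorem applies.

Several ingredients are borrowed. The treatment of drift and bias follows \citet{NR12}. So does the insight that the decay of $\phi'/\phi$ controls the variance away from the origin, and Lemma~\ref{LemPhi}(a,c) is a variant of parts of their Lemma~4. Fourier integrals of the above type go back to \citet{GP51} and were used for deconvolution by \citet{DGJ11}. Estimators based on $\log\phi_n$ rather than its derivative appear in \citet{EGS07} and \citet{C18}. Dyadic blocking is classical for random Fourier series \citep{K85}; for related level-by-level arguments with wavelets see \citet{DJKP96}, who use Rosenthal's inequality, and \citet{CN14}. What we add is that these simple devices suffice in the ill-posed L\'evy problem.

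Section~\ref{SecSetting} states the theorem and Section~\ref{SecDisc} comments on its hypotheses. The whole proof is in Section~\ref{SecProof}.

\section{The Setting and Main Result}\label{SecSetting}

Let $(L_t,\,t\ge0)$ be a real L\'evy process of finite variation with drift $\gamma$ and L\'evy measure $\nu$, and fix $\Delta>0$. The data are the i.i.d.\ increments $X_k=L_{k\Delta}-L_{(k-1)\Delta}$, $k=1,\dots,n$, with law $P$. Their true and empirical characteristic functions are
\[
\phi(u)=\exp\Big(i\Delta\gamma u+\Delta\int(e^{iux}-1)\,\nu(dx)\Big),\qquad \phi_n(u)=\frac1n\sum_{k=1}^ne^{iuX_k}.
\]
We use the Fourier transform $\F f(u)=\int e^{iux}f(x)\,dx$, extended to finite measures and to $L^2(\R)$. Fix $\zeta>0$, put $T=\{t\in\R:|t|\ge\zeta\}$, and let $\ell^\infty(T)$ be the space of bounded real functions on $T$, with supremum norm $\|\cdot\|_T$. The notation $A\lesssim B$ means $A\le CB$ with $C$ depending only on the fixed quantities of this section, and $A\thicksim B$ means $A\lesssim B\lesssim A$.

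For $t\in T$ let $I_t=(-\infty,t]$ if $t<0$ and $I_t=[t,\infty)$ if $t>0$. The function to be estimated is
\[
N(t)=\nu(I_t)=\int g_t(x)\,x\nu(dx),\qquad\text{where } g_t(x)=x^{-1}\mathbf 1_{I_t}(x).
\]
When $\nu$ has a first moment,
\begin{equation}\label{EqIdent}
\phi'/\phi=i\Delta\big(\gamma+\F[x\nu]\big).
\end{equation}
This motivates the estimator of \citet{NR12},
\begin{equation}\label{EqNhat}
\hat N_n(t)=\frac1{i\Delta}\int g_t(x)\,\F^{-1}\Big[\frac{\phi_n'}{\phi_n}\,\F K_h\Big](x)\,dx .
\end{equation}
Here $h=h_n>0$, $K_h(x)=h^{-1}K(x/h)$, and $K$ is a real kernel with
\begin{equation}\label{EqK}
\int K=1,\qquad \supp(\F K)\subseteq[-1,1],\qquad \int(1+|x|)|K(x)|\,dx<\infty .
\end{equation}
If $\phi_n$ has a zero in $[-1/h,1/h]$, we set $\hat N_n=0$. The probability of this event will be seen to vanish in the limit.

\begin{assumption}\label{Ass}
For some $\eps>0$:
\begin{enumerate}
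\item $\int|x|\,\nu(dx)<\infty$;
\item $|\F[x\nu](u)|\lesssim(1+|u|)^{-1}$;
\item $(1+|u|)^{-1+\eps}/\phi(u)\in L^2(\R)$.
\end{enumerate}
\end{assumption}

Part (a) gives $\E|X_1|<\infty$, because $X_1-\gamma\Delta$ is the sum of the jumps up to time $\Delta$. Part (c) forces $\eps<1/2$, because $|\phi|\le1$.

The limit is described by the deconvolved indicators $f_t=\F^{-1}[1/\phi(-\,\cdot)]*\mathbf 1_{I_t}$. Convolution with $\F^{-1}[1/\phi(-\,\cdot)]$ multiplies $e^{iux}$ by $1/\phi(u)$, so Dirichlet's integral for $\mathbf 1_{I_t}$ leads to the explicit definition
\begin{equation}\label{Eqft}
f_t(x)=\frac12+\frac{\sgn t}{\pi}\lim_{R\to\infty}\int_0^R\Im\Big(\frac{e^{iu(x-t)}}{\phi(u)}\Big)\frac{du}u .
\end{equation}

\begin{theorem}\label{Thm}
Grant Assumption~\ref{Ass} and let $h_n\thicksim n^{-1/2}(\log n)^{-\rho}$ with $\rho>1$. For each $t\in T$ the limit \eqref{Eqft} exists $P$-almost everywhere and belongs to $L^2(P)$. As $n\to\infty$,
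\[
\sqrt n(\hat N_n-N)\to^{\mathcal L}\G^\phi\quad\text{in }\ell^\infty(T),
\]
where $\G^\phi$ is a centred Gaussian Borel random variable in $\ell^\infty(T)$ with covariance
\[
\Sigma_{t,s}=\frac1{\Delta^2}\int f_t(x)f_s(x)\,P(dx).
\]
The paths of $\G^\phi$ are continuous and vanish at infinity.
\end{theorem}

To give the covariance a rigorous meaning, \citet[(2.6)]{NR12} reduce to $\gamma=0$ and write it as $(i\Delta)^{-2}\int H_tH_s\,dP$, where
\begin{equation}\label{EqH}
H_t(x)=ix\,\F^{-1}\big[\F g_t(u)/\phi(-u)\big](x)+\F^{-1}\big[(1/\phi)'(-u)\,\F g_t(u)\big](x).
\end{equation}
We check in Section~\ref{SecCov} that $H_t=if_t$ holds $P$-almost everywhere, so the limit is the same as theirs.

\section{Discussion}\label{SecDisc}

\subsection{The regularity conditions}

Theorem~2 of \citet{NR12} assumes, in addition to Assumption~\ref{Ass}, that $\int|x|^{2+\eps}\nu(dx)<\infty$ and that $x\nu$ has a bounded density. It also requires $|K(x)|+|K'(x)|\lesssim(1+|x|)^{-\beta}$ with $\beta>2$, which implies the last condition in \eqref{EqK}. It is therefore contained in Theorem~\ref{Thm}. Second moments are unnecessary because no limit theorem for $\phi_n'$ is used. The bounded density is unnecessary because variances are computed in the frequency domain.

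\subsection{Examples}

\begin{description}
\item[Compound Poisson Processes.] Here $1/\phi$ is bounded, so Assumption~\ref{Ass} holds as soon as $x\nu$ has an integrable density of bounded variation. This includes the Pareto jump densities $\beta x^{-1-\beta}\mathbf 1_{[1,\infty)}(x)$ with $1<\beta\le2$, which have infinite variance.

\item[Gamma Processes.] For $\nu(dx)=\alpha x^{-1}e^{-x}\mathbf 1_{(0,\infty)}(x)\,dx$ and $\gamma=0$ we have $\phi(u)=(1-iu)^{-\alpha\Delta}$, and Assumption~\ref{Ass} amounts to $\alpha\Delta<1/2$. As computed by \citet[Section~3.2]{NR12}, $f_t$ then has a pole at $t$. In our proof such poles show up only in the growing bound on the summands of a frequency block, and the condition $U\le n$ in Proposition~\ref{PropBlock}(b) absorbs this growth.
\end{description}

\subsection{Other bandwidths}

The proof uses only three properties of $h=h_n\to0$, namely $\sqrt n\,h\log(1/h)\to0$, $\sqrt n\,h^{1-2\eps}\to\infty$ and $n^2h^{7/2}\to\infty$. The theorem holds for every such sequence.

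\section{Proof of Theorem \ref{Thm}}\label{SecProof}

We rely on three standard results.

\begin{itemize}
\item \emph{Rosenthal's inequality} \citep{R70}. For independent centred $\eta_k$ and $p\ge1$,
$\E|\sum\eta_k|^{2p}\le C_p\{(\sum\E|\eta_k|^2)^p+\sum\E|\eta_k|^{2p}\}$. In particular, complex i.i.d.\ variables with $|\xi_k|\le M$ and $\E|\xi_k|^2=\sigma^2$ satisfy
\begin{equation}\label{EqRos}
\E\Big|\frac1{\sqrt n}\sum_{k=1}^n(\xi_k-\E\xi_k)\Big|^{2p}\le C_p'\,\sigma^2\Big(\sigma^2+\frac{M^2}n\Big)^{p-1}.
\end{equation}
\item \emph{The central limit theorem in Hilbert space} \citep[Theorem~10.5]{LT91}. For centred i.i.d.\ $\xi_k$ in a separable Hilbert space with $\E\|\xi_1\|^2<\infty$, the sums $n^{-1/2}\sum_{k\le n}\xi_k$ converge in law to a centred Gaussian variable with the covariance of $\xi_1$.
\item \emph{The bounded Lipschitz metric} $d$ \citep[Sections~11.3 and 11.5]{D02}. On the Borel laws of a separable Banach space, $d$ is complete and metrises weak convergence. Writing variables for their laws, $d(Y,Y')\le\E\|Y-Y'\|$.
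\end{itemize}

We also use two calculus inequalities for a complex $C^1$-function $b$ on an interval $I$. For compact $I$ and $t\ne0$, integration by parts gives
\begin{equation}\label{EqOsc}
\Big|\int_Ie^{-iut}b(u)\,du\Big|\le\frac1{|t|}\Big(2\sup_I|b|+\int_I|b'|\Big).
\end{equation}
For arbitrary $I$ and $p\ge1$, the fundamental theorem of calculus gives
\begin{equation}\label{EqSup}
\sup_I|b|^{p+1}\le(p+1)\int_I|b|^p|b'|\qquad\text{if }\inf_I|b|=0 .
\end{equation}

Put $\kappa=\F K$. By \eqref{EqK}, $\kappa$ is a $C^1$-function with $\kappa(0)=1$ and $\kappa(u)=0$ for $|u|\ge1$. Finally, let
\[
w_x(u)=\frac{e^{iux}}{\phi(u)}-1,\qquad W_n=\frac{\phi_n}\phi-1=\frac1n\sum_{k=1}^nw_{X_k}.
\]

\begin{lemma}\label{LemPhi}
Let $\gamma=0$ and grant Assumption~\ref{Ass}. Then:
\begin{enumerate}
\item $|\phi'(u)|\lesssim|\phi(u)|/(1+|u|)$ and $1/|\phi(u)|\lesssim(1+|u|)^{1/2-\eps}$ for $u\in\R$;
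\item $n\E|W_n(u)|^2\lesssim\min(u,u^{1-2\eps})$ for $u\ge0$;
\item $P$ is absolutely continuous on $\R\setminus\{0\}$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The first bound is \eqref{EqIdent} combined with Assumption~\ref{Ass}(b). Integrating $\phi'/\phi$ then shows $|\phi(v)|\thicksim|\phi(u)|$ for $0\le u\le v\le2u+1$. Hence, by Assumption~\ref{Ass}(c),
\[
\frac{(1+u)^{-1+2\eps}}{|\phi(u)|^2}\lesssim\int_u^{2u+1}\frac{(1+v)^{-2+2\eps}}{|\phi(v)|^2}\,dv\lesssim1 .
\]
Since $|\phi|$ is even, this is the second bound.

(b) The left-hand side equals $(1-|\phi(u)|^2)/|\phi(u)|^2$, and $1-|\phi(u)|^2\lesssim\min(u,1)$. Now use (a).

(c) The finite signed measure $xP(dx)$ has Fourier transform $-i\phi'\in L^2(\R)$, so it has a density.
\end{proof}

\subsection{Reduction to a Linear Term}

\subsubsection{Removing the drift}

Replacing each $X_k$ by $X_k-\gamma\Delta$ does not affect $N$, Assumption~\ref{Ass} or the variables $f_t(X_1)$. It subtracts $i\gamma\Delta$ from $\phi_n'/\phi_n$, and hence $\gamma\int g_tK_h$ from \eqref{EqNhat}. Since $|g_t(x)|\le|x|/\zeta^2$, this change is $O(h)=o(n^{-1/2})$ uniformly on $T$. From now on $\gamma=0$.

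\subsubsection{Approximation error}

Let $G_t(u)=\F g_t(-u)$. For $u>0$ and $t\in T$, the substitution $x=tv/u$ and \eqref{EqOsc} yield
\begin{equation}\label{EqG}
G_t(u)=\sgn(t)\int_u^\infty e^{-ivt}\,\frac{dv}v,\qquad G_t'(u)=-\sgn(t)\,\frac{e^{-iut}}u,\qquad|G_t(u)|\le\frac3{\zeta u}.
\end{equation}
By Assumption~\ref{Ass}(b), $x\nu$ has a density in $L^2(\R)$. Apply Plancherel's formula to $\hat N_n(t)$ and $N(t)$, and combine the frequencies $u$ and $-u$ by conjugation. If $\phi_n$ has no zero in $[-1/h,1/h]$, this gives
\begin{equation}\label{EqDec}
\begin{split}
\pi\Delta(\hat N_n-N)(t)&=\Im\int_0^{1/h}G_t(u)\kappa(hu)\Big(\frac{\phi_n'}{\phi_n}-\frac{\phi'}\phi\Big)(u)\,du\\
&\quad+\Im\int_0^\infty G_t(u)\big(\kappa(hu)-1\big)\frac{\phi'(u)}{\phi(u)}\,du .
\end{split}
\end{equation}
Uniformly on $T$, the last term is at most a constant times
\[
\int_0^\infty\frac{\min(hu,1)}{u(1+u)}\,du\lesssim h\log(1/h)=o(n^{-1/2}).
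\]

\subsubsection{Remainder term}

On $[0,1/h]$ we have $1/|\phi|\lesssim h^{-1/2}$. There, Lemma~\ref{LemPhi}(a) gives $|W_n'|\lesssim h^{-1/2}(1+n^{-1}\sum_k|X_k|)$, and \eqref{EqRos} gives $\E|W_n|^4\lesssim n^{-2}h^{-2}$. As $W_n(0)=0$ and $\E|X_1|<\infty$, inequality \eqref{EqSup} shows
\[
\sup_{[0,1/h]}|W_n|^5\le5\int_0^{1/h}|W_n|^4|W_n'|=O_P(n^{-2}h^{-7/2})=o_P(1).
\]
We may thus work on the event that $|W_n|\le1/2$ on $[0,1/h]$. On this event $\phi_n$ has no zero in $[-1/h,1/h]$, and $\phi_n'/\phi_n-\phi'/\phi=(\log(1+W_n))'$ with the principal logarithm. Integrating by parts, the first integral in \eqref{EqDec} becomes
\[
\int_0^{1/h}\Big(\sgn(t)\frac{e^{-iut}}u\,\kappa(hu)-h\kappa'(hu)G_t(u)\Big)\log\big(1+W_n(u)\big)\,du .
\]
There are no boundary terms, since $\kappa(1)=0$, while $W_n(u)=O(u)$ and $G_t(u)=O(\log(1/u))$ as $u\downarrow0$. Define
\begin{equation}\label{EqZ}
(Sw)(t)=\frac{\sgn t}{\pi\Delta}\,\Im\int_0^\infty e^{-iut}w(u)\,\frac{du}u,\qquad Z_n=S\big(\sqrt n\,W_n\,\kappa(h\,\cdot)\big).
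\end{equation}
For $|z|\le1/2$ we have $|\log(1+z)-z|\le|z|^2$ and $|\log(1+z)|\le2|z|$. Together with \eqref{EqG} this gives
\[
\big\|\sqrt n(\hat N_n-N)-Z_n\big\|_T\lesssim\sqrt n\int_0^{1/h}\big(|W_n(u)|^2+h|W_n(u)|\big)\frac{du}u+o(1).
\]
By Lemma~\ref{LemPhi}(b), the first term on the right has expectation $O(n^{-1/2}h^{-1+2\eps}+h^{1/2+\eps})=o(1)$. Consequently,
\begin{equation}\label{EqLin}
\big\|\sqrt n(\hat N_n-N)-Z_n\big\|_T=o_P(1).
\end{equation}

\subsection{Convergence of the Linear Term}

\subsubsection{A single frequency block}

\begin{proposition}\label{PropBlock}
For $U\ge1$, $0\le h\le1/U$ and $n\ge1$ let
\[
V(t)=\sqrt n\int_U^{2U}e^{-iut}\kappa(hu)W_n(u)\,\frac{du}u .
\]
Then, with constants independent of $U$, $h$ and $n$:
\begin{enumerate}
\item $\E|V(t)|^2\lesssim U^{-\eps}$ for all $t\in T$;
\item $\E\|V\|_T\lesssim U^{-\eps/4}$ if $U\le n$.
\end{enumerate}
\end{proposition}

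\begin{proof}
Put $a(u)=\kappa(hu)/(u\phi(u))$ and $q(x)=\int_U^{2U}e^{iux}a(u)\,du$, so that
\[
V(t)=\frac1{\sqrt n}\sum_{k=1}^n\big(q(X_k-t)-\E q(X_k-t)\big).
\]
Lemma~\ref{LemPhi}(a) and $h\le1/U$ give $|a|+U|a'|\lesssim U^{-1/2-\eps}$ on $[U,2U]$. Using Plancherel's formula for the $L^2$-norms, we obtain, with room to spare,
\begin{equation}\label{Eqq}
\|q\|_\infty^2\lesssim U^{1-\eps},\qquad\|q\|_{L^2}^2\lesssim U^{-\eps},\qquad\|q'\|_{L^2}^2\lesssim U^{2-\eps}.
\end{equation}

(a) We have $\E|V(t)|^2\le\sigma^2(t)$, where
\[
\sigma^2(t):=\E|q(X_1-t)|^2=\int_U^{2U}\overline{a(v)}\,e^{ivt}\int_U^{2U}e^{-iut}a(u)\phi(u-v)\,du\,dv .
\]
Apply \eqref{EqOsc} to the inner integral, with $b(u)=a(u)\phi(u-v)$. For $t\in T$, Lemma~\ref{LemPhi}(a) then gives
\begin{equation}\label{EqVar}
\sigma^2(t)\lesssim U^{1/2-\eps}\,U^{-1/2-\eps}\Big(1+\int_{-U}^U|\phi'|\Big)\lesssim U^{-2\eps}\log(2U)\lesssim U^{-\eps}.
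\end{equation}

(b) Let $p+1=4/\eps$. As $U\le n$, we have $\|q\|_\infty^2/n\lesssim U^{-\eps}$. Hence \eqref{EqRos} and \eqref{EqVar} give $\E|V(t)|^{2p}\lesssim U^{-\eps(p-1)}\sigma^2(t)$ on $T$. Moreover, $\E|V'(t)|^2\le\E|q'(X_1-t)|^2$. Integrating in $t$, by Fubini's theorem and \eqref{Eqq},
\[
\E\int_T|V|^{2p}\lesssim U^{-\eps(p-1)}\|q\|_{L^2}^2\lesssim U^{-\eps p},\qquad\E\int_T|V'|^2\le\|q'\|_{L^2}^2\lesssim U^{2-\eps}.
\]
The function $V$ is smooth and vanishes at $\pm\infty$ by the Riemann--Lebesgue lemma, so \eqref{EqSup} applies on both half-lines of $T$. By the Cauchy--Schwarz inequality,
\[
\E\|V\|_T^{p+1}\le(p+1)\Big(\E\int_T|V|^{2p}\Big)^{1/2}\Big(\E\int_T|V'|^2\Big)^{1/2}\lesssim U^{1-\eps(p+1)/2}=U^{-1}.
\]
Jensen's inequality now gives (b).
\end{proof}

\subsubsection{Uniform CLT for the linear term}

Let $C_0(T)\subseteq\ell^\infty(T)$ be the separable Banach space of continuous functions vanishing at infinity. By the Riemann--Lebesgue lemma, $S$ is a bounded real-linear map from $L^1((0,\infty),du/u)$ to $C_0(T)$. For $R\in\{1,2,4,\dots\}$ put $Z_n^R=S(\sqrt n\,W_n\mathbf 1_{[0,R]})$, that is,
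\[
Z_n^R(t)=\frac1{\Delta\sqrt n}\sum_{k=1}^nf_t^R(X_k),\qquad f_t^R(x)=\frac{\sgn t}\pi\,\Im\int_0^Re^{-iut}w_x(u)\,\frac{du}u .
\]
By Lemma~\ref{LemPhi}(b), the $w_{X_k}$ are centred i.i.d.\ variables with finite second moment in $L^2((0,R),u^{-3/2}du)$, regarded as a real Hilbert space. By the Cauchy--Schwarz inequality this space embeds continuously in $L^1((0,R),du/u)$. The central limit theorem and the continuity of $S$ show that $Z_n^R\to^{\mathcal L}\G^R$ in $C_0(T)$, where $\G^R$ is centred Gaussian with covariance $\Delta^{-2}\int f_t^Rf_s^R\,dP$.

To compare $Z_n$ with $Z_n^R$, use $|\kappa(hu)-1|\lesssim hu$ and Lemma~\ref{LemPhi}(b) on $[0,R]$, and split $[R,\infty)$ into blocks $[U,2U]$ with $U=2^jR$, $j\ge0$. Blocks with $U>1/h$ contribute nothing. For large $n$ we have $1/h\le n$, so Proposition~\ref{PropBlock}(b) covers all the others. Thus
\[
\E\|Z_n-Z_n^R\|_T\lesssim hR^{3/2}+\sum_{j\ge0}(2^jR)^{-\eps/4},
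\qquad\text{whence}\qquad
\limsup_{n\to\infty}d(Z_n,\G^R)\lesssim R^{-\eps/4}.
\]
Since $R$ can be arbitrarily large, the laws of the $Z_n$ form a Cauchy sequence for $d$. Hence $Z_n$ converges in law to a Borel random variable $\G^\phi$ in $C_0(T)$, and the last bound shows that $\G^R\to^{\mathcal L}\G^\phi$ as $R\to\infty$. By \eqref{EqLin}, $\sqrt n(\hat N_n-N)\to^{\mathcal L}\G^\phi$ in $\ell^\infty(T)$.

\subsubsection{The covariance}\label{SecCov}

Fix $t\in T$. By Lemma~\ref{LemPhi}(a), $1/(u\phi(u))$ tends to zero at infinity and has an integrable derivative on $[1,\infty)$. By \eqref{EqOsc}, the limit \eqref{Eqft} therefore exists for every $x\ne t$, and so $P$-almost everywhere by Lemma~\ref{LemPhi}(c). Since $\int_0^\infty\sin(ut)\,du/u=\frac\pi2\sgn t$, we have $f_t^R(x)\to f_t(x)$ for these $x$.

Proposition~\ref{PropBlock}(a) with $n=1$ and $h=0$ gives $\|f_t^{2R}-f_t^R\|_{L^2(P)}\lesssim R^{-\eps/2}$. Along powers of two, then, $f_t^R\to f_t$ also in $L^2(P)$, and the covariances of $\G^R$ converge to $\Sigma$. It follows that $\G^\phi$ is centred Gaussian with covariance $\Sigma$. This proves Theorem~\ref{Thm}. \qed

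\medskip

It remains to verify the agreement with \eqref{EqH} announced in Section~\ref{SecSetting}. Let $H_t^R$ be obtained by restricting both inverse Fourier integrals in \eqref{EqH} to $[-R,R]$. By \eqref{EqG} and Lemma~\ref{LemPhi}(a), $G_t/\phi\in L^2(\R)$ and $G_t(1/\phi)'\in L^1(\R)$. As $R\to\infty$, the first of the two integrals thus converges in $L^2(dx)$ and the second uniformly. The first is multiplied by $x$, so Lemma~\ref{LemPhi}(c) implies $H_t^R\to H_t$ in $P$-probability. On the other hand, integration by parts and \eqref{EqG} give
\[
\frac{H_t^R(x)}i=\frac1\pi\Im\int_0^RG_t(u)w_x'(u)\,du=f_t^R(x)+\frac1\pi\Im\big(G_t(R)w_x(R)\big)=f_t^R(x)+O(R^{-1/2}).
\]
Hence $H_t=if_t$ holds $P$-almost everywhere.

\begin{thebibliography}{99}

\bibitem[Buchmann and Gr\"ubel(2003)]{BG03}
Buchmann, B. and Gr\"ubel, R. (2003). Decompounding: an estimation problem for Poisson random sums. \emph{Ann. Statist.} 31, 1054--1074.

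\bibitem[Castillo and Nickl(2014)]{CN14}
Castillo, I. and Nickl, R. (2014). On the Bernstein--von Mises phenomenon for nonparametric Bayes procedures. \emph{Ann. Statist.} 42, 1941--1969.

\bibitem[Coca(2018)]{C18}
Coca, A.~J. (2018). Efficient nonparametric inference for discretely observed compound Poisson processes. \emph{Probab. Theory Related Fields} 170, 475--523. arXiv:1512.08472.

\bibitem[Dattner et~al.(2011)]{DGJ11}
Dattner, I., Goldenshluger, A. and Juditsky, A. (2011). On deconvolution of distribution functions. \emph{Ann. Statist.} 39, 2477--2501.

\bibitem[Donoho et~al.(1996)]{DJKP96}
Donoho, D.~L., Johnstone, I.~M., Kerkyacharian, G. and Picard, D. (1996). Density estimation by wavelet thresholding. \emph{Ann. Statist.} 24, 508--539.

\bibitem[Dudley(2002)]{D02}
Dudley, R.~M. (2002). \emph{Real Analysis and Probability}. Cambridge University Press.

\bibitem[van Es et~al.(2007)]{EGS07}
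van Es, B., Gugushvili, S. and Spreij, P. (2007). A kernel type nonparametric density estimator for decompounding. \emph{Bernoulli} 13, 672--694.

\bibitem[Gil-Pelaez(1951)]{GP51}
Gil-Pelaez, J. (1951). Note on the inversion theorem. \emph{Biometrika} 38, 481--482.

\bibitem[Gin\'e and Nickl(2008)]{GN08}
Gin\'e, E. and Nickl, R. (2008). Uniform central limit theorems for kernel density estimators. \emph{Probab. Theory Related Fields} 141, 333--387.

\bibitem[Kahane(1985)]{K85}
Kahane, J.-P. (1985). \emph{Some Random Series of Functions}, 2nd ed. Cambridge University Press.

\bibitem[Ledoux and Talagrand(1991)]{LT91}
Ledoux, M. and Talagrand, M. (1991). \emph{Probability in Banach Spaces}. Springer.

\bibitem[Neumann and Rei{\ss}(2009)]{NeR09}
Neumann, M.~H. and Rei\ss, M. (2009). Nonparametric estimation for L\'evy processes from low-frequency observations. \emph{Bernoulli} 15, 223--248.

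\bibitem[Nickl and P\"otscher(2007)]{NP07}
Nickl, R. and P\"otscher, B.~M. (2007). Bracketing metric entropy rates and empirical central limit theorems for function classes of Besov- and Sobolev-type. \emph{J. Theoret. Probab.} 20, 177--199.

\bibitem[Nickl and Rei{\ss}(2012)]{NR12}
Nickl, R. and Rei\ss, M. (2012). A Donsker theorem for L\'evy measures. \emph{J. Funct. Anal.} 263, 3306--3332. arXiv:1201.0590.

\bibitem[Nickl et~al.(2016)]{NRST16}
Nickl, R., Rei\ss, M., S\"ohl, J. and Trabs, M. (2016). High-frequency Donsker theorems for L\'evy measures. \emph{Probab. Theory Related Fields} 164, 61--108. arXiv:1310.2523.

\bibitem[Rosenthal(1970)]{R70}
Rosenthal, H.~P. (1970). On the subspaces of $L^p$ ($p>2$) spanned by sequences of independent random variables. \emph{Israel J. Math.} 8, 273--303.

\bibitem[S\"ohl and Trabs(2012)]{ST12}
S\"ohl, J. and Trabs, M. (2012). A uniform central limit theorem and efficiency for deconvolution estimators. \emph{Electron. J. Stat.} 6, 2486--2518. arXiv:1208.0687.

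\bibitem[Trabs(2015)]{T15}
Trabs, M. (2015). Information bounds for inverse problems with application to deconvolution and L\'evy models. \emph{Ann. Inst. Henri Poincar\'e Probab. Stat.} 51, 1620--1650. arXiv:1307.6610.

\end{thebibliography}

\end{document}
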